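\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}

\title{A Trace Proof of the Relations among\\ Low Rank Subspace Recovery Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Principal Component Analysis (R-PCA), Robust Low Rank Representation (R-LRR), and Robust Latent Low Rank Representation (R-LatLRR) are three ways of finding subspaces in corrupted data. Zhang, Lin, Zhang, and Gao proved that their solutions can be converted into one another in closed form. This holds for any penalty on the noise, and whether the last two models use the rank or the nuclear norm. Their proof rests on four earlier results, each of which classifies the solutions of a noiseless problem. We give a short proof that needs none of these results and no convex analysis. The main step is to multiply the constraint $A=AZ+LA$ by the pseudo-inverse of $A$ and take the trace. As a by-product, the four classifications are recovered as the equality cases of one inequality.
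\end{abstract}

\section{Introduction}
High dimensional data, such as face images and motion trajectories, often lie close to one or several low dimensional subspaces. R-PCA \citep{Candes} looks for a single subspace by splitting the data into a low rank part and a noise part. R-LRR \citep{Wei,Vidal} and R-LatLRR \citep{RLatLRR} look for several subspaces by asking the denoised data to represent themselves with low rank coefficients.

\citet{Relations} showed that these different aims lead to equivalent optimization problems. The most striking part of their result is that R-LRR and R-LatLRR stay equivalent to the \emph{rank} version of R-PCA after their own ranks are replaced with nuclear norms. Their argument is brief only because it quotes the complete solution sets of four noiseless problems from \citet{Wei} and \citet{Counter}, where the real work is done.

\subsection{Our Contributions}
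The theorems in this paper are known, and what we contribute is their proof.
\begin{itemize}
\item We prove Theorems 1--4 and Corollary 1 of \citet{Relations} at full strength, using only the singular value decomposition (SVD) and basic properties of rank and trace. One inequality serves all four models. Its hardest case was previously obtained from a closed-form minimization theorem and the subdifferential of the nuclear norm. Here it is the single line \eqref{eq:trace}.
\item We reverse the logical order of the earlier work. The solution sets of the noiseless problems are not needed for the main theorems, and we derive them afterwards by asking when the inequality is an equality.
\end{itemize}

Section~\ref{sec:related} recalls the models and the existing proofs. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:proofs} contains their entire proof. Section~\ref{sec:applications} treats the equality cases.

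\section{Related Work}\label{sec:related}

\subsection{Notations and Naming Conventions}
All matrices are real, and Table~\ref{tab:notations} lists the symbols. Positive semi-definite matrices are understood to be symmetric. When $r=0$, products with an empty factor are zero matrices. As in \citet{Relations}, a model is \emph{original} if it uses $\phi=\rank$ and \emph{relaxed} if it uses $\phi=\|\cdot\|_*$.

\begin{table}[ht]
\caption{Notations.}\label{tab:notations}
\begin{center}
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\
\hline
$X$, $E$ & Data and noise, both of size $m\times n$.\\
$Z$, $L$ & Coefficients, of sizes $n\times n$ and $m\times m$.\\
$\lambda$, $f$ & A positive weight and an arbitrary function $\mathbb{R}^{m\times n}\to\mathbb{R}$.\\
$\|\cdot\|_*$ & Nuclear norm, i.e., the sum of the singular values.\\
$\phi$ & Either $\rank(\cdot)$ or $\|\cdot\|_*$.\\
$r$ & Rank of the matrix $A$ under discussion.\\
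$U\Sigma V^T$ & Skinny SVD of $A$: $U^TU=V^TV=I_r$ and\\
 & $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$, with $\sigma_1\ge\dots\ge\sigma_r>0$.\\
$A^\dag$ & The pseudo-inverse $V\Sigma^{-1}U^T$.\\
$P$, $Q$ & The orthogonal projections $A^\dag A=VV^T$ and $AA^\dag=UU^T$.\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Robust Principal Component Analysis}
With a general noise penalty, the original R-PCA reads
\begin{equation}\label{eq:rpca}
\min_{A,E}\ \rank(A)+\lambda f(E),\quad\text{s.t.}\quad X=A+E.
\end{equation}
Its convex relaxation \citep{Candes} does not appear in the theorems below.

\subsection{Robust Low Rank Representation}
The original and relaxed R-LRR are
\begin{equation}\label{eq:rlrr}
\min_{Z,E}\ \phi(Z)+\lambda f(E),\quad\text{s.t.}\quad X-E=(X-E)Z.
\end{equation}
By a block matrix inequality for the nuclear norm, \citet{Wei} proved that $A^\dag A$ is the only minimizer of $\|Z\|_*$ subject to $A=AZ$, with value $\rank(A)$. They also observed that minimizing over $Z$ turns the relaxed R-LRR with the $\ell_{2,1}$ penalty into \eqref{eq:rpca}. Our Lemma~\ref{lem:transfer} is this observation in general form. The noiseless result was extended to general dictionaries by \citet{Liu}, and the optimality of the pseudo-inverse solution was extended to all unitarily invariant norms by \citet{Yu}.

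\subsection{Robust Latent Low Rank Representation}
Adding the left multiplier $L$ of \citet{LiuYan} gives the original and relaxed R-LatLRR:
\begin{equation}\label{eq:rlat}
\min_{Z,L,E}\ \phi(Z)+\phi(L)+\lambda f(E),\quad\text{s.t.}\quad X-E=(X-E)Z+L(X-E).
\end{equation}

The work closest to ours is \citet{Counter}, which solves both noiseless versions. For the rank, it obtains the optimal value from subadditivity and checks optimality through $\rank(W)+\rank(I-W)=r$ for idempotent $W$. We keep these two steps and discard the auxiliary minimization problems around them.

For the nuclear norm, that paper first eliminates $L$ by the theorem of \citet{Liu}, which itself rests on three lemmas. It then finds the optimal value by computing a subgradient of $\|Z\|_*+\|A(I-Z)A^\dag\|_*$ at $Z=\frac12A^\dag A$. It also proves that $\tr(Y)\le\|Y\|_*$, with equality exactly for positive semi-definite $Y$. The projections $P$ and $Q$ already occur in its subgradient. Our departure is to take the trace of the constraint itself, so that nothing has to be eliminated or differentiated.

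\section{Main Results -- Equivalence of the Five Models}\label{sec:main}
The statements in this section are due to \citet{Relations} and keep their numbering. In each theorem, $(A,E^*)$ is an arbitrary minimizer of the original R-PCA \eqref{eq:rpca}, and $A=U\Sigma V^T$ has rank $r$.

\begin{theorem}[R-PCA and the original R-LRR]\label{thm:1}
For every $S\in\mathbb{R}^{n\times r}$ with $V^TS=0$, the pair $(A^\dag A+SV^T,E^*)$ minimizes the original R-LRR. In the other direction, if $(Z,E)$ minimizes the original R-LRR, then $(X-E,E)$ minimizes \eqref{eq:rpca}.
\end{theorem}

\begin{theorem}[R-PCA and the relaxed R-LRR]\label{thm:2}
The pair $(A^\dag A,E^*)$ minimizes the relaxed R-LRR. In the other direction, if $(Z,E)$ minimizes the relaxed R-LRR, then $(X-E,E)$ minimizes \eqref{eq:rpca}.
\end{theorem}

\begin{theorem}[R-PCA and the original R-LatLRR]\label{thm:3}
Let $W\in\mathbb{R}^{r\times r}$ satisfy $W^2=W$, and let $S_1\in\mathbb{R}^{n\times r}$ and $S_2\in\mathbb{R}^{r\times m}$ satisfy
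\begin{enumerate}
\item $V^TS_1=0$ and $S_2U=0$;
\item $\rank(S_1)\le\rank(W)$ and $\rank(S_2)\le\rank(I-W)$.
\end{enumerate}
Then $(Z^*,L^*,E^*)$ minimizes the original R-LatLRR, where
\begin{equation}\label{eq:rankfamily}
Z^*=(V+S_1)WV^T,\qquad L^*=U\Sigma(I-W)(\Sigma^{-1}U^T+S_2).
\end{equation}
In the other direction, if $(Z,L,E)$ minimizes the original R-LatLRR, then $(X-E,E)$ minimizes \eqref{eq:rpca}.
\end{theorem}

\begin{theorem}[R-PCA and the relaxed R-LatLRR]\label{thm:4}
Let $W\in\mathbb{R}^{r\times r}$ satisfy
\begin{enumerate}
\item $W_{ij}=0$ whenever $\sigma_i\ne\sigma_j$, so that $W$ is block diagonal;
\item $W$ and $I-W$ are positive semi-definite.
\end{enumerate}
Then $(Z^*,L^*,E^*)$ minimizes the relaxed R-LatLRR, where
\begin{equation}\label{eq:nucfamily}
Z^*=VWV^T,\qquad L^*=U(I-W)U^T.
\end{equation}
In the other direction, if $(Z,L,E)$ minimizes the relaxed R-LatLRR, then $(X-E,E)$ minimizes \eqref{eq:rpca}.
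\end{theorem}

\begin{corollary}\label{cor:all}
A minimizer of any one of these five models yields minimizers of the other four in closed form.
\end{corollary}

\section{Proofs of Main Results}\label{sec:proofs}
We regard R-LRR as R-LatLRR with $L$ fixed at $0$, so that the four models can be treated together.

\subsection{One Inequality for All Models}

\begin{lemma}\label{lem:key}
If $A=AZ+LA$, then $\rank(A)\le\phi(Z)+\phi(L)$ for both choices of $\phi$.
\end{lemma}
\begin{proof}
For the rank,
\[
\rank(A)\le\rank(AZ)+\rank(LA)\le\rank(Z)+\rank(L).
\]
For the nuclear norm, multiply $A=AZ+LA$ on the left by $A^\dag$ and take the trace. Since $\tr(A^\dag LA)=\tr(AA^\dag L)$,
\begin{equation}\label{eq:trace}
\rank(A)=\tr(A^\dag A)=\tr(PZ)+\tr(QL)\le\|Z\|_*+\|L\|_*.
\end{equation}
For the last step, take an SVD $Z=\sum_k s_ka_kb_k^T$ with $s_k>0$ and unit vectors $a_k,b_k$. An orthogonal projection does not increase lengths, so $\tr(PZ)=\sum_k s_k\,b_k^TPa_k\le\sum_k s_k=\|Z\|_*$. The same applies to $Q$ and $L$.
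\end{proof}

Call $(Z,L)$ \emph{tight} for $A$ if
\[
A=AZ+LA\qquad\text{and}\qquad\phi(Z)+\phi(L)\le\rank(A).
\]
By Lemma~\ref{lem:key}, equality then holds. The pair $(A^\dag A,0)=(P,0)$ is always tight, because $AP=A$ and the non-zero singular values of $P$ are $r$ ones.

\begin{lemma}\label{lem:transfer}
In each of the four models, a feasible point $(Z,L,E)$ is a minimizer if and only if $(X-E,E)$ minimizes \eqref{eq:rpca} and $(Z,L)$ is tight for $X-E$.
\end{lemma}
\begin{proof}
Let $F$ be the objective of the model, and let $g(E)=\rank(X-E)+\lambda f(E)$ be that of \eqref{eq:rpca}. By Lemma~\ref{lem:key}, $F(Z,L,E)\ge g(E)$ at every feasible point, with equality exactly when $(Z,L)$ is tight. Every $E$ admits a tight pair with $L=0$, so the infimum of $F$ over the feasible set is $\inf g$. Hence $(Z,L,E)$ is a minimizer exactly when both inequalities in $F(Z,L,E)\ge g(E)\ge\inf g$ are equalities.
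\end{proof}

Lemma~\ref{lem:transfer} contains the second half of all four theorems. For the first halves, we only have to check that the stated pairs are tight for $A$.

\subsection{From R-PCA to R-LRR}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
The matrix $Z=A^\dag A+SV^T=(V+S)V^T$ has rank at most $r$. Also $AZ=A$, because $AS=U\Sigma V^TS=0$. So $(Z,0)$ is tight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We saw above that $(A^\dag A,0)$ is tight.
\end{proof}

\subsection{From R-PCA to R-LatLRR}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
By condition 1, $AZ^*=U\Sigma WV^T$ and $L^*A=U\Sigma(I-W)V^T$, and these add up to $A$. Since $W^2=W$ gives $\Range(I-W)=\Null(W)$,
\[
\rank(Z^*)+\rank(L^*)\le\rank(W)+\rank(I-W)=r.
\]
So $(Z^*,L^*)$ is tight, even without condition 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Condition 1 says that $\Sigma W=W\Sigma$, so
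\[
AZ^*+L^*A=U\bigl(\Sigma W+(I-W)\Sigma\bigr)V^T=A.
\]
By condition 2, $Z^*$ and $L^*$ are positive semi-definite. Their nuclear norms are therefore their traces, which add up to $\tr(W)+\tr(I-W)=r$. So $(Z^*,L^*)$ is tight.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
If $E$ is the noise component of a minimizer of any of the five models, then $(X-E,E)$ minimizes \eqref{eq:rpca}. Now apply the formulas of Theorems~\ref{thm:1}--\ref{thm:4} to $A=X-E$.
\end{proof}

\begin{remark}
Taking nuclear norms in $A^\dag A=PZ+A^\dag LA$ would not prove Lemma~\ref{lem:key}, since $\|A^\dag LA\|_*$ can be $\sigma_1/\sigma_r$ times $\|L\|_*$. Under the trace the singular values of $A$ cancel. This explains why a nuclear norm on the coefficients produces the rank of the data. In the language of optimization, \eqref{eq:trace} is weak duality with the multiplier $(A^\dag)^T$.
\end{remark}

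\section{Applications of the Analysis}\label{sec:applications}
The proof of the main results is complete, and nothing in this section is needed for it. Here we show that the formulas of Section~\ref{sec:main} give \emph{all} tight pairs. This reproves the four results of \citet{Wei} and \citet{Counter} that \citet{Relations} quote as their Proposition 1 and Lemmas 1--3. By Lemma~\ref{lem:transfer}, it also shows that Theorems~\ref{thm:1}--\ref{thm:4} list every minimizer as $(A,E^*)$ runs over the minimizers of \eqref{eq:rpca}.

\subsection{All Solutions of the Original Models}

\begin{proposition}
For $\phi=\rank$, every tight pair $(Z,L)$ for $A$ has the form \eqref{eq:rankfamily}, with $W,S_1,S_2$ as in Theorem~\ref{thm:3}. If $L=0$, then $Z=A^\dag A+S_1V^T$.
\end{proposition}
\begin{proof}
The row space of $A=AZ+LA$ lies in the sum of the row spaces of $Z$ and $LA$. That sum has dimension at most $r$, so it equals the row space of $A$. Hence $Z=BV^T$ for some $B\in\mathbb{R}^{n\times r}$. The same argument for columns gives $L=U\Sigma C$ for some $C\in\mathbb{R}^{r\times m}$. Note that $\rank(B)+\rank(C)=r$.

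Put $W=V^TB$. The constraint becomes $I-W=CU\Sigma$, and so
\[
\Null(B)\subseteq\Null(W)\subseteq\Range(I-W)\subseteq\Range(C).
\]
The two ends have the same dimension, so all four spaces coincide. It follows that
\[
W^2=W,\qquad B=BW,\qquad C=(I-W)C,
\]
and that $\rank(B)=\rank(W)$ and $\rank(C)=\rank(I-W)$. Thus
\[
S_1=(I-P)B=B-VW,\qquad S_2=C(I-Q)=C-(I-W)\Sigma^{-1}U^T
\]
satisfy both conditions of Theorem~\ref{thm:3}. Moreover, $B=BW=(V+S_1)W$ and $C=(I-W)C=(I-W)(\Sigma^{-1}U^T+S_2)$, which gives \eqref{eq:rankfamily}. If $L=0$, then $C=0$ and $W=I$.
\end{proof}

\subsection{All Solutions of the Relaxed Models}

\begin{proposition}
For $\phi=\|\cdot\|_*$, every tight pair $(Z,L)$ for $A$ has the form \eqref{eq:nucfamily}, with $W$ as in Theorem~\ref{thm:4}. If $L=0$, then $Z=A^\dag A$.
\end{proposition}
\begin{proof}
Equality in \eqref{eq:trace} forces $b_k^TPa_k=1$ for every $k$, and hence $a_k=Pa_k=b_k$. So $Z=VWV^T$ with $W$ positive semi-definite. Likewise, $L=UMU^T$ with $M$ positive semi-definite. The constraint becomes $\Sigma W+M\Sigma=\Sigma$. Adding this equation to its transpose gives
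\[
(\sigma_i+\sigma_j)\,(W+M-I)_{ij}=0\qquad\text{for all }i,j.
\]
Thus $M=I-W$, which gives condition 2. The constraint now reads $\Sigma W=W\Sigma$, which is condition 1. If $L=0$, then $M=0$ and $W=I$.
\end{proof}

\section*{Conclusion}
The relations among R-PCA, R-LRR, and R-LatLRR have a single cause: the cheapest way for a matrix to represent itself costs exactly its rank. When the cost is the rank, this follows from subadditivity, and when it is the nuclear norm, from the cyclic property of the trace. The closed-form solutions can then be verified by substitution.

\begin{thebibliography}{9}

\bibitem[Cand\`es et~al.(2011)]{Candes}
Cand\`es, E.~J., Li, X., Ma, Y., and Wright, J. (2011).
Robust principal component analysis?
\emph{Journal of the ACM}, 58(3).

\bibitem[Liu et~al.(2013)]{Liu}
Liu, G., Lin, Z., Yan, S., Sun, J., Yu, Y., and Ma, Y. (2013).
Robust recovery of subspace structures by low-rank representation.
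\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 35(1). arXiv:1010.2955.

\bibitem[Liu and Yan(2011)]{LiuYan}
Liu, G. and Yan, S. (2011).
Latent low-rank representation for subspace segmentation and feature extraction.
In \emph{IEEE International Conference on Computer Vision}.

\bibitem[Vidal and Favaro(2014)]{Vidal}
Vidal, R. and Favaro, P. (2014).
Low rank subspace clustering (LRSC).
\emph{Pattern Recognition Letters}, 43.

\bibitem[Wei and Lin(2010)]{Wei}
Wei, S. and Lin, Z. (2010).
Analysis and improvement of low rank representation for subspace segmentation.
Technical Report MSR-TR-2010-177. arXiv:1107.1561.

\bibitem[Yu and Schuurmans(2011)]{Yu}
Yu, Y.-L. and Schuurmans, D. (2011).
Rank/norm regularization with closed-form solutions: Application to subspace clustering.
In \emph{Uncertainty in Artificial Intelligence}. arXiv:1202.3772.

\bibitem[Zhang et~al.(2013)]{Counter}
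Zhang, H., Lin, Z., and Zhang, C. (2013).
A counterexample for the validity of using nuclear norm as a convex surrogate of rank.
In \emph{ECML PKDD}. arXiv:1304.6233.

\bibitem[Zhang et~al.(2014a)]{Relations}
Zhang, H., Lin, Z., Zhang, C., and Gao, J. (2014a).
Relations among some low rank subspace recovery models.
arXiv:1412.2196.

\bibitem[Zhang et~al.(2014b)]{RLatLRR}
Zhang, H., Lin, Z., Zhang, C., and Gao, J. (2014b).
Robust latent low rank representation for subspace clustering.
\emph{Neurocomputing}, 145.

\end{thebibliography}
\end{document}
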